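# Recovering rank-$r$ matrices via dark and bright measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** PhaseLift is exact when only one positive semidefinite matrix agrees with the measurements. We ask how few measurements preserve this property when they are selected, by their magnitudes, from a larger Gaussian pool. For phase retrieval in dimension $n$, the answer is asymptotically $3n/2$ in the real case and $5n/2$ in the complex case. For every fixed rank, it is the number of unknown parameters plus $n/2$. A mixture of dark and bright measurements from a pool of linear size comes arbitrarily close to this ratio, and no rule does better, however large the pool. We also give an exact binomial formula for the recovery probability in the limit of a large pool, and a distribution-free lower bound of $4n/3$ for symmetric real frames.

## 1 Introduction

In crystallography, optics and astronomy, detectors record intensities and lose phases. The resulting inverse problem is to find $x_0\in\mathbf F^n$, where $\mathbf F=\mathbf R$ or $\mathbf C$, from the magnitudes $b_i=|x_0^*a_i|$, $i=1,\dots,N$. More generally, let $x_0\in\mathbf F^{n\times r}$ have rank $r<n$, and let $b_i=\|x_0^*a_i\|$. PhaseLift [8] searches for $X_0=x_0x_0^*$ in the convex set
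$$\{X\succeq0:\ a_i^*Xa_i=b_i^2,\ i=1,\dots,N\}.\tag{1.1}$$
We call PhaseLift *exact* if this set is $\{X_0\}$.

Almost every signal is determined by $n+1$ generic real or $2n$ generic complex measurements [4]. With Gaussian sensing vectors, Demanet and Hand [12] proved exactness for $N\ge Cn\log n$, and Candès and Li [7] for $N\ge Cn$. For real Gaussian vectors and a trace objective, Abbasi, Salehi and Hassibi [1] report a transition at $3rn$. These results use the measurements as they come.

Chen and Hung [10] observed that *dark* measurements, those with small $b_i$, are especially informative; the idea is developed in [9]. In an experiment with a nonconvex method [10, Section 3.1], they sort 400 measurements of a signal in $\mathbf R^{100}$ and keep 200. The 199 darkest together with the brightest one outperform the darkest half, the brightest half and a random half. This suggests a question about (1.1):

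*If measurements may be selected by their magnitudes, which should be kept, and how many are needed?*

To our knowledge this question has not been studied. We determine the optimal ratio $N/n$ for both fields and every fixed rank. The main difficulty is the lower bound. The selected magnitudes may occupy arbitrarily many scales, so the estimates must be uniform over all of them.

In the rest of this section we state the main theorem and compute the recovery probability for one family of frames. Section 2 proves the theorem, and Section 3 treats non-Gaussian frames. The two standardizations that we use are constructed in the appendix.

### 1.1 Notation

Put $\beta=1$ for $\mathbf R$, $\beta=2$ for $\mathbf C$, and $d=n-r$. A standard Gaussian vector has independent entries of variance one, circularly symmetric in the complex case. The vector $\xi$ is always standard Gaussian in $\mathbf R^N$.

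The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm nuc}$, and $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}A^*B$. A Hermitian matrix $H=H_+-H_-$ has negative part $H_-\succeq0$ and $n_-(H)$ negative eigenvalues. We write $D_y=\operatorname{diag}(y)$, and we divide vectors entrywise. Following [10], vectors in $\mathbf F^r$ satisfy the *rank\* condition* if any $r$ of them are independent.

"With high probability" means with probability tending to one as $n\to\infty$, with $r$ fixed.

### 1.2 Ratio $N/n$

A *pool* consists of $M$ independent standard Gaussian vectors in $\mathbf F^n$. A *selection rule* is a possibly random function of their $M$ magnitudes that returns $N$ indices. Only these measurements enter (1.1).

**Theorem 1.1.** *Fix $r\ge1$ and $0<\eta<1/2$, and let*
$$\kappa=\beta r+\tfrac12 .$$

*(i) If $N\le(\kappa-\eta)n$, then with high probability (1.1) contains a positive definite matrix, so PhaseLift is not exact. This holds uniformly over all signals, pool sizes and selection rules.*

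*(ii) Suppose that $x_0$ has condition number at most $\Gamma$. There is $C=C(r,\eta,\Gamma)$ with the following property. From a pool of size $\lceil Cn\rceil$, keep the $k=\lceil(1+\eta)n\rceil$ darkest measurements and the $l=\lceil(\beta r-\frac12)n\rceil$ measurements immediately above the median. Then $N=(\kappa+\eta)n+O(1)$, and PhaseLift is exact with high probability. When $r=1$, the second group may instead be the $l$ brightest.*

The matrix $X_0$ has $\beta rn-O(1)$ real parameters. Thus, under the best selection, the convex relaxation costs $n/2$ additional measurements, whatever the rank and the field.

As noted in [10], the trace is constant on (1.1) once the frame is standardized so that $\sum a_ia_i^*=I$. The theorem therefore also covers trace minimization with a standardized frame. We claim no lower bound for trace minimization with an unstandardized frame.

### 1.3 PhaseLift certificates

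Let $s_i=x_0^*a_i\in\mathbf F^r$. Let $g_i\in\mathbf F^d$ be the component of $a_i$ orthogonal to the range of $x_0$, written in an orthonormal basis. After an invertible change of variables,
$$a_i=(s_i,g_i),\qquad X_0=\operatorname{diag}(I_r,0),\qquad b_i=\|s_i\|.$$
Given all the $s_i$ in the pool and the randomness of the rule, the selected $g_i$ are independent standard Gaussian vectors. Let $G$ be the $N\times d$ matrix with rows $g_i^*$.

A *certificate* is a nonzero $y\in\mathbf R^N$ such that
$$\sum_i y_is_is_i^*=0,\qquad \sum_i y_ig_is_i^*=0,\qquad G^*D_yG\succeq0.\tag{1.2}$$
It is *strict* if $G^*D_yG\succ0$. The following duality is standard; compare [8, 12].

**Proposition 1.2.** *If there is no certificate, then (1.1) contains a positive definite matrix. If there is a strict certificate and the $s_is_i^*$ span the Hermitian $r\times r$ matrices, then PhaseLift is exact.*

*Proof.* Write $\mathcal A(X)=(a_i^*Xa_i)_i$ and $Y=\sum y_ia_ia_i^*$. If $\mathcal A(X_0)$ is interior to the cone $\{\mathcal A(X):X\succeq0\}$, then $\mathcal A(X_0)=\mathcal A(X+tI)$ for some $X\succeq0$ and $t>0$. Otherwise a supporting hyperplane gives $y\ne0$ with $Y\succeq0$ and $\operatorname{tr}YX_0=0$. Then $YX_0=0$, and (1.2) follows.

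If $y$ is strict, every feasible $X$ satisfies $\operatorname{tr}YX=0$, so $X=\operatorname{diag}(E,0)$. The spanning condition gives $E=I_r$. ∎

**Remark 1.3 (Ellipsoids).** Let $\beta=r=1$ and $p_i=g_i/s_i$. Then (1.1) contains a positive definite matrix if and only if the $p_i$ lie on an ellipsoid, with any center. Indeed, a feasible $X\succ0$ gives the ellipsoid $(1,p)^*X(1,p)=1$. Conversely, suppose that the $p_i$ satisfy $(1,p)^*H(1,p)=0$, where the lower right $d\times d$ block of $H$ is positive definite. Then $X_0+tH$ is feasible and positive definite for small $t>0$. A related duality appears in [20].

Centered ellipsoid fitting for standard Gaussian points has threshold $d^2/4$ [11, 16, 18]. Our proof shows that $(3/2-\eta)d$ Gaussian points lie on an ellipsoid with high probability after *arbitrary* prescribed rescalings of the individual points. By part (ii), the constant $3/2$ is optimal.

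### 1.4 Special frames

The source of the extra $n/2$ is visible in a case that can be solved in every dimension.

**Theorem 1.4.** *Let $r=1$ and $N\ge n\ge2$. Keep the $n-1$ darkest and the $N-n+1$ brightest measurements, and put $m=N-\beta(n-1)-1$. Then*
$$\lim_{M\to\infty}\mathbb P(\text{PhaseLift is exact})=2^{2-n}\sum_{j=0}^{m-1}\binom{n-2}{j}.$$

*Proof.* Let $J_-$ and $J_+$ be the dark and bright indices, so that $|J_-|=d$. Absorb phases so that $s_i=b_i$, and divide all $b_i$ by the largest one. These steps do not affect (1.2). As $M\to\infty$, we have $b_i\to0$ on $J_-$ and $b_i\to1$ on $J_+$, in probability. Since $G$ is independent of $b$, it suffices to fix $G$ and consider a deterministic sequence $b$ with this limit.

With $w_i=y_ib_i$, the linear equations in (1.2) tend to
$$\sum_{i\in J_+}w_i=0,\qquad \sum_iw_ig_i=0.\tag{1.3}$$

Suppose that (1.3) has a solution that is positive on $J_-$. Almost surely the system then has full row rank, so this solution is a limit of solutions of the original equations. For these, $y_i\to+\infty$ on $J_-$, while $y$ stays bounded on $J_+$. The dark $g_i$ form a basis, so $y$ is eventually a strict certificate.

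Suppose instead that every nonzero solution of (1.3) has a negative entry in $J_-$. If certificates existed along a subsequence, we could normalize $\|w\|=1$ and pass to a limit with $w_j<0$ for some $j\in J_-$. Take $u\neq0$ orthogonal to the other $d-1$ dark vectors. Then $u^*G^*D_yGu\to-\infty$, a contradiction.

For $m\le0$, the second case holds almost surely. For $m\ge1$, the solutions of (1.3) form a uniformly random $m$-dimensional subspace of the hyperplane $\sum_{J_+}w_i=0$. This hyperplane contains $\mathbf R^{J_-}$. We can therefore parametrize the solutions by $v\in\mathbf R^m$, with $w_i=h_i\cdot v$ on $J_-$ for independent standard Gaussian $h_i$. By general position, one of the two cases holds almost surely. The first holds when these $d$ vectors $h_i$ lie in an open half-space. By Wendel's theorem [23], this has probability $2^{1-d}\sum_{j<m}\binom{d-1}{j}$. ∎

In the real case the limit becomes positive at $N=n+1$ and reaches one at $N=2n-1$. These are the two uniqueness thresholds discussed in [10, Section 1.2]. The transition lies halfway between them and has width of order $\sqrt n$.

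## 2 Selected Gaussian frames

Throughout this section, $d\le N\le C_0d$ with $C_0$ fixed. We show that the semidefinite condition in (1.2) removes at least $d/2$ dimensions, at every scaling of the rows. The linear conditions remove another $\beta rd$. Both involve the same matrix $G$, and Section 2.2 separates them.

### 2.1 Standardized frames

We use two known normalizations. The first is the $\ell_4$ Lewis position [17]. The second is a weighted form of the equal-norm standardization in [10], which goes back to [22, 5, 13]. The appendix gives proofs, including the continuity that we need.

**Proposition 2.1.** *(i) If $u_1,\dots,u_N$ span $\mathbf F^d$, there is an invertible $B$, continuous in the $u_i$, such that $v_i=Bu_i$ satisfy*
$$\sum_i\|v_i\|^2v_iv_i^*=I_d.\tag{2.1}$$

*(ii) Let $s_1,\dots,s_N\in\mathbf F^r$ satisfy the rank\* condition, and let $0<\epsilon\le1$ and $N\ge N_0(r,\epsilon)$. For $c\in[\epsilon,5]^N$ there is an invertible $R$, continuous in $c$, such that $\rho_i=\|Rs_i\|$ and $\theta_i=Rs_i/\rho_i$ satisfy*
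$$\sum_ic_i\theta_i\theta_i^*=\frac1r\Big(\sum_ic_i\Big)I_r.\tag{2.2}$$

Define the deterministic function
$$\nu(y)=\mathbb E\,n_-(G^*D_yG).$$
The next proposition is a robust form of a bound on statistical dimension, in the sense of [3].

**Proposition 2.2.** *For every $\rho\in(0,\infty)^N$ there are a 2-Lipschitz map $z:\mathbf R^N\to\mathbf R^N$ and a function $\omega\ge0$ such that*
$$\mathbb E\|z(\xi)\|^2\le N-d/2,\qquad \mathbb Ez_i(\xi)^2\le4,\qquad \mathbb E\,\omega(\xi)\le3d,$$
*and, for all $w$ and $\xi$,*
$$w\cdot\xi\le w\cdot z(\xi)+\|w\|\,\big(\nu(w/\rho)\,\omega(\xi)\big)^{1/4}.\tag{2.3}$$
*The numbers $\mathbb Ez_i(\xi)^2$ are continuous in $\rho$.*

*Proof.* Take fresh standard Gaussian vectors $g_i'$, and write $\mathbb E'$ for expectation over them. Apply Proposition 2.1(i) to $u_i=g_i'/\sqrt{\rho_i}$, and put $W(w)=\sum w_iv_iv_i^*$. Congruence preserves inertia, so $\mathbb E'n_-(W(w))=\nu(w/\rho)$.

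For Hermitian $H$, (2.1) gives
$$\sum_i(v_i^*Hv_i)^2\le\sum_i\|v_i\|^2v_i^*H^2v_i=\|H\|_F^2.$$
Hence $W$ and its adjoint are contractions. Moreover $\mathbb EW(\xi)^2=I_d$, and Wick's formula gives
$$\mathbb E\operatorname{tr}W(\xi)^4=2d+\sum_{i,j}|v_i^*v_j|^4\le2d+\sum_{i,j}\|v_i\|^2\|v_j\|^2|v_i^*v_j|^2=3d.$$
Define
$$q_i=v_i^*W(\xi)_-v_i,\qquad z=\xi+\mathbb E'q,\qquad \omega=\mathbb E'\operatorname{tr}W(\xi)^4 .$$
The map $\xi\mapsto q$ is a composition of three contractions, so $z$ is 2-Lipschitz. Continuity in $\rho$ follows by dominated convergence, since $\|q\|\le\|\xi\|$.

We have $\xi\cdot q=-\|W(\xi)_-\|_F^2$ and $\|q\|\le\|W(\xi)_-\|_F$. By the symmetry of $\xi$,
$$\mathbb E\|\xi+q\|^2\le N-\mathbb E\|W(\xi)_-\|_F^2=N-d/2.$$
Also $\mathbb Eq_i^2\le\|v_i\|^2\,\mathbb E\,v_i^*W(\xi)^2v_i=\|v_i\|^4\le1$. Jensen's inequality gives both bounds on $z$.

Finally, Hölder's inequality for Schatten norms yields
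$$-w\cdot q\le\operatorname{tr}\big(W(w)_-W(\xi)_-\big)\le\|w\|\big(n_-(W(w))\operatorname{tr}W(\xi)^4\big)^{1/4}.$$
Apply $\mathbb E'$ and Hölder's inequality again to obtain (2.3). ∎

### 2.2 Counting negative eigenvalues

We now enclose the random cone $\{y:G^*D_yG\succeq0\}$ in a deterministic set. No bound on the ratios of the $y_i$ is assumed.

**Proposition 2.3.** *Fix $\epsilon>0$. With high probability, every $y$ with at least $d$ nonzero entries and $G^*D_yG\succeq0$ satisfies $\nu(y)\le\epsilon d$.*

*Proof.* Scale $y$ so that its $d$-th largest modulus is one, and let $J$ index the $d$ largest moduli. Put
$$\alpha_i=\min(1,|y_i|)^{1/2},\qquad \gamma_i=\frac{\operatorname{sgn}y_i}{\max(1,|y_i|)},$$
where $\operatorname{sgn}0=1$. Then $y_i=\alpha_i^2/\gamma_i$. With $\hat G=G/\sqrt d$, let
$$L=\begin{pmatrix}-D_\gamma&D_\alpha\hat G\\ \hat G^*D_\alpha&0\end{pmatrix}.$$
Taking the Schur complement gives
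$$n_-(L)=\#\{i:\gamma_i>0\}+n_-(G^*D_yG),\qquad |\det L|=\frac{|\det\hat G^*D_y\hat G|}{\prod_{i\in J}|y_i|}.\tag{2.4}$$

First we show that, for fixed $y$, few eigenvalues of $L$ are small. Let $Z$ be a $d\times d$ matrix of independent complex Gaussian entries of variance $1/(2d)$. Let $Z'=\bar Z$ in the real case, and let $Z'$ be an independent copy of $Z$ in the complex case. For every real $t$, replacing the rows $J$ of $\hat G$ by $e^{\mathrm it}Z+e^{-\mathrm it}Z'$ preserves the law of $\hat G$.

After this replacement, $\det\hat G^*D_y\hat G$ is a Laurent polynomial of degree $d$ in $e^{2\mathrm it}$. Its top coefficient is $\det(Z'^*Z)\prod_Jy_i$. Averaging over $t$ and using Jensen's formula, we get
$$\mathbb E\log|\det L|\ge\mathbb E\log|\det Z|^2\ge-3d.$$
For the last bound, $(2d)^d|\det Z|^2$ is distributed as a product of independent Gamma variables of shapes $j=1,\dots,d$. The $j$-th has mean logarithm at least $\log j-1$.

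The eigenvalues $\lambda$ of $L$ also satisfy $\mathbb E\sum\log_+|\lambda|\le\mathbb E\operatorname{tr}L^2\le3N$. Therefore, for $0<\delta<1$,
$$\mathbb E\,\#\{\lambda:|\lambda|\le\delta\}\le\frac{6N}{\log(1/\delta)}.\tag{2.5}$$
Fix $\delta=\delta(\epsilon,C_0)$ so that the right side is at most $\epsilon d/2$.

Next we use concentration of spectral statistics, as in [15]. Let $f$ equal $1$ on $(-\infty,-\delta]$, equal $0$ on $[0,\infty)$, and be linear in between. By the Hoffman–Wielandt inequality,
$$|\operatorname{tr}f(L)-\operatorname{tr}f(L')|\le\delta^{-1}\sqrt{2N}\,\|L-L'\|_F.$$
Thus $\operatorname{tr}f(L)$ is an $O(1/\delta)$-Lipschitz function of $G$. For each $(\alpha,\gamma)\in[0,1]^N\times[-1,1]^N$, it deviates from its mean by more than $\epsilon d/4$ with probability at most $2e^{-cd^2}$, where $c=c(\epsilon,C_0)>0$.

A grid of mesh $1/d$ in this box has $e^{O(d\log d)}$ points. Rounding to the grid changes the mean by $O(1/\delta)$. It changes $\operatorname{tr}f(L)$ by $O(1/\delta)$ on the high-probability event $\|\hat G\|_F^2\le2N$. Hence, with high probability,
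$$\mathbb E\operatorname{tr}f(L)\le\operatorname{tr}f(L)+\epsilon d/2\quad\text{for all }(\alpha,\gamma).$$
On this event, (2.5) gives, for all $y$ with at least $d$ nonzero entries,
$$\mathbb E\,n_-(L)\le\mathbb E\operatorname{tr}f(L)+\epsilon d/2\le n_-(L)+\epsilon d.$$
The claim follows from (2.4). ∎

### 2.3 Gaussian comparison

For unit vectors $\theta_i\in\mathbf F^r$, let $\Theta(w)$ be the $N\times r$ matrix with rows $w_i\theta_i^*$, and put
$$\Psi(w)=G^*\Theta(w)=\sum_iw_ig_i\theta_i^*.$$
If $Rs_i=\rho_i\theta_i$ with $R$ invertible, and $y=w/\rho$, then the second equation in (1.2) is equivalent to $\Psi(w)=0$.

We use Gordon's inequality [14] in the following form. Let $U_{ab}$ and $V_{ab}$ be continuous centered Gaussian processes on a product of compact sets. Suppose that $\mathbb EU_{ab}U_{a'b'}\ge\mathbb EV_{ab}V_{a'b'}$, with equality when $a=a'$. Then $\min_a\max_bU$ stochastically dominates $\min_a\max_bV$. The block processes below are those of [2].

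**Proposition 2.4.** *Fix $\sigma>0$, and let $\mathcal W$ be a compact subset of the unit ball of $\mathbf R^N$. Consider the following events:*

- *$E_1$: every $w\in\mathcal W$ satisfies $\sqrt{\beta d}\,\|\Theta(w)\|_{\rm nuc}-w\cdot\xi\ge\sigma\sqrt d$.*
- *$E_2$: some $w\in\mathcal W$ satisfies $\sum_iw_i\xi_i\|\Lambda\theta_i\|-\sqrt{\beta d}\,\|\Theta(w)\|\ge\sigma\sqrt d$ for all $\Lambda\in\mathbf F^{d\times r}$ with $\|\Lambda\|_{\rm nuc}=1$.*

*Then $\mathbb P(0\notin\Psi(\mathcal W))\ge\mathbb P(E_1)-o(1)$. If $\mathcal W$ is convex, then $\mathbb P(0\in\Psi(\mathcal W))\ge\mathbb P(E_2)-o(1)$. The errors are uniform over deterministic $\mathcal W$ and $\theta_i$.*

*Proof.* Round the $\theta_i$ to a fixed $\delta$-net $\{\vartheta_j\}$ of the unit sphere. Let $J_j$ be the set of indices rounded to $\vartheta_j$, and let $w^j$ be the restriction of $w$ to $J_j$. With independent standard Gaussian $\zeta_j\in\mathbf R$ and $h_j\in\mathbf F^d$, define
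$$U(w,\Lambda)=\sum_j\Big(\sqrt\beta\sum_{i\in J_j}w_i\langle\Lambda\vartheta_j,g_i\rangle+\zeta_j\|w^j\|\,\|\Lambda\vartheta_j\|\Big),$$
$$V(w,\Lambda)=\sum_j\Big(\|\Lambda\vartheta_j\|\,w^j\cdot\xi^j+\sqrt\beta\,\|w^j\|\langle\Lambda\vartheta_j,h_j\rangle\Big).$$
The covariance of $U$ minus that of $V$ is
$$\sum_j\big(\|w^j\|\|w'^j\|-w^j\cdot w'^j\big)\big(\|\Lambda\vartheta_j\|\|\Lambda'\vartheta_j\|-\langle\Lambda\vartheta_j,\Lambda'\vartheta_j\rangle\big)\ge0.$$
It vanishes if $w=w'$ or $\Lambda=\Lambda'$. Gordon's inequality therefore applies with the minimum over either variable.

Let $H(w)=\sum_j\|w^j\|h_j\vartheta_j^*$. With high probability, $\|G\|+\|\xi\|=O(\sqrt d)$, $\|\zeta\|=o(\sqrt d)$, and the Gram matrix of the $h_j$ is $d(I+o(1))$. Then, uniformly over $\|w\|\le1$ and $\|\Lambda\|\le1$,
$$U=\sqrt\beta\,\langle\Lambda,\Psi(w)\rangle+O(\delta\sqrt d),$$
$$V=\sum_iw_i\xi_i\|\Lambda\theta_i\|+\sqrt\beta\,\langle\Lambda,H(w)\rangle+O(\delta\sqrt d).$$
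The rounded version of $\Theta(w)$ has Gram matrix $\sum_j\|w^j\|^2\vartheta_j\vartheta_j^*$. Hence the singular values of $H(w)$ and $\sqrt d\,\Theta(w)$ differ by $O(\delta\sqrt d)$. All implied constants depend only on $r$ and $C_0$. Choose $\delta$ small compared with $\sigma$.

For the first claim, minimize over $w$ and maximize over $\Lambda^*\Lambda=I_r$. Then $\|\Lambda\theta_i\|=1$ and $\max_\Lambda\langle\Lambda,H\rangle=\|H\|_{\rm nuc}$. If $-\xi$ satisfies $E_1$, we get $\min\max V\ge\sigma\sqrt d/2$. The same bound for $U$ forces $\Psi(w)\ne0$ on $\mathcal W$.

For the second claim, minimize over $\|\Lambda\|_{\rm nuc}=1$ and maximize over $w$. Since $\langle\Lambda,H\rangle\ge-\|H\|$, the event $E_2$ gives $\min\max V\ge\sigma\sqrt d/2$. The same bound for $U$ shows that no hyperplane separates $0$ from the compact convex set $\Psi(\mathcal W)$. ∎

### 2.4 Failure of every selection rule

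*Proof of Theorem 1.1(i).* Condition on the $s_i$ and on the selection. Almost surely the rank\* condition holds, and we use no other property of the $s_i$. A certificate can be padded with zeros, so by adding measurements we may assume $N=\lfloor(\kappa-\eta)n\rfloor$. Fix a small $\epsilon>0$.

For $c\in[\epsilon,5]^N$, take $\rho$ and the $\theta_i$ from Proposition 2.1(ii), and then take $z$ and $\omega$ from Proposition 2.2. The map $c\mapsto(\epsilon+\mathbb Ez_i^2)_i$ sends this box continuously into itself. By Brouwer's theorem it has a fixed point, which we now use. For small $\epsilon$ and large $n$,
$$\sum_ic_i\le N-d/2+\epsilon N\le(\beta r-\eta/2)d.$$

By (2.2), the mean of $\Theta(z)^*\Theta(z)=\sum z_i^2\theta_i\theta_i^*$ is at most $(\beta-\frac{\eta}{2r})dI_r$. Its entries have variance $O(N)$ by the Gaussian Poincaré inequality, since $z$ is 2-Lipschitz and $\mathbb E\|z\|^2\le N$. Hence, with high probability,
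$$\|\Theta(z)\|\le(\sqrt\beta-2\sigma)\sqrt d,\qquad\text{where }2\sigma=\sqrt\beta-\sqrt{\beta-\eta/(3r)}.$$
By Markov's inequality, $\omega\le3d/\sqrt\epsilon$ with probability at least $1-\sqrt\epsilon$. Assume that $\epsilon$ is so small that $(3\sqrt\epsilon)^{1/4}\le\sigma$.

Let $\mathcal W$ be the closure of $\{w:\|w\|=1,\ \nu(w/\rho)\le\epsilon d\}$. For $w\in\mathcal W$,
$$w\cdot z=\langle\Theta(z),\Theta(w)\rangle\le\|\Theta(z)\|\,\|\Theta(w)\|_{\rm nuc},\qquad \|\Theta(w)\|_{\rm nuc}\ge\|w\|=1.$$
Together with (2.3), the preceding bounds give
$$w\cdot\xi\le\sqrt{\beta d}\,\|\Theta(w)\|_{\rm nuc}-\sigma\sqrt d\qquad(w\in\mathcal W).$$
By Proposition 2.4, $\Psi$ has no zero on $\mathcal W$ with probability at least $1-\sqrt\epsilon-o(1)$.

Almost surely any $d$ of the $g_i$ are independent. The second equation in (1.2) then forces a certificate $y$ to have more than $d$ nonzero entries. On the event of Proposition 2.3, it also has $\nu(y)\le\epsilon d$. The normalization of $(\rho_iy_i)_i$ is then a zero of $\Psi$ in $\mathcal W$.

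Thus a certificate exists with probability at most $\sqrt\epsilon+o(1)$, uniformly in the $s_i$. Since $\epsilon$ is arbitrarily small, Proposition 1.2 completes the proof. ∎

### 2.5 Recoverability

We look for a solution of the linear equations in (1.2) that is positive on the dark indices. Each dark index contributes half a dimension and each bright index contributes one. Our choice of $k$ and $l$ gives $k/2+l\ge(\beta r+\eta/2)d$.

*Proof of Theorem 1.1(ii).* Normalize $\|x_0\|=1$. Let $J_-$ and $J_+$ be the two selected groups, and put $\phi_i=s_i/b_i$. There are constants $\mu,t>0$, depending only on $r$ and $\Gamma$, such that for any fixed $\tau>0$ and sufficiently large $C$, the following hold with high probability:
$$b_i\le\tau\ \text{ on }J_-,\qquad \mu\le b_i\le\log n\ \text{ on }J_+,\tag{2.6}$$
$$\sum_{i\in J_+}(\phi_i^*E\phi_i)^2\ge\mu n\|E\|_F^2\quad\text{for all Hermitian }E,\tag{2.7}$$
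$$\sum_i\min\big(1,t^2/|u^*\phi_i|^2\big)\le N/(3r)\quad\text{for all unit }u.\tag{2.8}$$

To see this, note that a fixed positive fraction of the pool has $b_i\le\tau$. For large $C$, the magnitudes on $J_+$ lie between the sample median and upper quartile, hence in a fixed compact subinterval of $(0,\infty)$. This gives (2.6). Given the magnitudes, the $\phi_i$ are independent, with densities on the sphere proportional to $\exp(-\beta b_i^2\phi^*(x_0^*x_0)^{-1}\phi/2)$. These densities are bounded above and below. The law of large numbers and a finite net give (2.7) and (2.8). When $r=1$, these two conditions are automatic, and (2.6) also holds for the brightest measurements.

Condition on such $s_i$. Apply Proposition 2.1(ii) with $c_i=1/2$ on $J_-$ and $c_i=1$ on $J_+$, and normalize $\|R\|=1$. Let $u$ be a top right singular vector of $R$, and let $v$ be a left singular vector for its least singular value $t'$. Then $|v^*\theta_i|\le t'/|u^*\phi_i|$, whereas (2.2) gives $\sum|v^*\theta_i|^2\ge N/(2r)$. By (2.8), $t'>t$. Therefore
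$$tb_i\le\rho_i\le b_i.$$

Put $e_i=b_i^2/\rho_i$. For $y=w/\rho$, the first equation in (1.2) reads
$$\sum_iw_ie_i\phi_i\phi_i^*=0.\tag{2.9}$$
For large $K$, let $\mathcal W_0$ be the compact convex set of solutions of (2.9) with
$$\|w\|\le2\sqrt N,\qquad K^{-1}\le w_i\le K\ \text{ on }J_-,\qquad |w_i|\le K+1\ \text{ on }J_+.$$
We verify $E_2$ for $\mathcal W=\mathcal W_0/(2\sqrt N)$.

Let $z_i=\max(\xi_i,0)$ on $J_-$ and $z_i=\xi_i$ on $J_+$. Then $z_i\xi_i=z_i^2$ has mean $c_i$. With $S=(k/2+l)/r$, (2.2) gives $\sum z_i^2\theta_i\theta_i^*=SI_r+o(n)$ with high probability. Since $\|\Lambda\theta\|\ge\theta^*(\Lambda^*\Lambda)^{1/2}\theta$ for unit $\theta$, every $\Lambda$ of nuclear norm one satisfies
$$\sum_iz_i\xi_i\|\Lambda\theta_i\|-\sqrt{\beta d}\,\|\Theta(z)\|\ge S-\sqrt{\beta dS}-o(n)\ge c'n,\tag{2.10}$$
where $c'=c'(r,\eta)>0$.

It remains to move $z$ into $\mathcal W_0$. Let $\tilde w$ be its projection onto the box $[K^{-1},K]^{J_-}\times[-K,K]^{J_+}$. With high probability, $\|\tilde w-z\|\le3\sqrt N/K$. Consider the residual $\Delta=\sum\tilde w_ie_i\phi_i\phi_i^*$. Its dark part has Frobenius norm at most $kK\tau/t$. Its bright part is a sum of independent centered terms, and is $o(n)$ with high probability by (2.6).

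By (2.7), there is a Hermitian $E$ with
$$\sum_{J_+}(\phi_i^*E\phi_i)\phi_i\phi_i^*=\Delta,\qquad \|E\|_F\le\|\Delta\|_F/(\mu n).$$
Subtract $\phi_i^*E\phi_i/e_i$ from $\tilde w_i$ for each $i\in J_+$. The resulting vector $w$ solves (2.9). If $\tau$ is small in terms of $K,\mu,t$, each correction has modulus at most $1/K$. Thus $w\in\mathcal W_0$ and $\|w-z\|\le4\sqrt N/K$.

Replacing $z$ by $w$ changes the left side of (2.10) by $O(n/K)$. Fix $K$ so large that it remains at least $c'n/2$. Proposition 2.4 now gives, with high probability, some $w\in\mathcal W_0$ with $\Psi(w)=0$.

The vector $y=w/\rho$ solves both equations in (1.2), and
$$G^*D_yG\succeq\frac1{K\tau}\sum_{J_-}g_ig_i^*-\frac{K+1}{t\mu}\sum_{J_+}g_ig_i^*.$$
By the standard bounds on Gaussian singular values, with high probability the first sum is at least $\frac12(\sqrt k-\sqrt d)^2I$ and the second is at most $2(\sqrt l+\sqrt d)^2I$. Since $k\ge(1+\eta)d$, the certificate is strict for a sufficiently small fixed $\tau$. Condition (2.7) supplies the spanning hypothesis of Proposition 1.2. ∎

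## 3 Non-Gaussian frames

### 3.1 A distribution-free bound

For real phase retrieval, symmetry alone forces a linear gap between uniqueness and exactness.

**Theorem 3.1.** *Let $\beta=r=1$ and $N\ge n\ge2$. Suppose that $a_1,\dots,a_N$ have a joint density that is unchanged when any one $a_i$ is reflected in $x_0^\perp$. Then*
$$\mathbb P(\text{PhaseLift is exact})\le2^{-N}\sum_{j=0}^{2(N-n+1)}\binom Nj.$$
*In particular, this probability is exponentially small when $N\le(4/3-\eta)n$.*

*Proof.* Exactness depends only on the points $p_i=g_i/s_i$, whose joint density is invariant under sign changes. The set $\mathcal E$ of exact configurations is semialgebraic, so its boundary has measure zero. Fix points $p_i$ spanning $\mathbf R^d$, and put $m=N-d$. It suffices to bound the size of
$$\mathcal S=\{\varepsilon\in\{\pm1\}^N:(\varepsilon_ip_i)_i\in\operatorname{int}\mathcal E\}.$$

Let $J$ be any set of $2m+1$ indices. The subspace $\{u:p_i\cdot u=0\text{ for }i\notin J\}$ has dimension at least $m+1$. On its unit sphere, consider the odd continuous map
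$$u\mapsto\big((p_i\cdot u)\,|p_i\cdot u|\big)_i,$$
taken modulo the subspace $\{(p_i\cdot\lambda)_i:\lambda\in\mathbf R^d\}$. The quotient has dimension $m$. By the Borsuk–Ulam theorem [6], there are $u\ne0$ and $\lambda$ with
$$(p_i\cdot u)\,|p_i\cdot u|=p_i\cdot\lambda\quad\text{for all }i.$$
Since the $p_i$ span, $\lambda\ne0$.

Suppose that $\varepsilon_i=\operatorname{sgn}(p_i\cdot u)$ on $J$. Whatever the other signs are, the convex function $f(p)=(p\cdot u)^2-p\cdot\lambda$ vanishes at every $\varepsilon_ip_i$. It takes negative values, so its gradient is nonzero at its zeros. The ellipsoids $f(p)+t\|p\|^2=0$ therefore pass arbitrarily close to all these points as $t\downarrow0$. By Remark 1.3, $\varepsilon\notin\mathcal S$.

Thus $\mathcal S$ omits a sign pattern on every set of $2m+1$ coordinates. The Sauer–Shelah lemma [19, 21] gives $|\mathcal S|\le\sum_{j\le2m}\binom Nj$. The last assertion follows from Hoeffding's inequality. ∎

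The theorem applies to selection from any pool with this symmetry, even if the rule sees all the $g_i$ as well as the magnitudes.

### 3.2 Conclusions

When Gaussian measurements are selected by magnitude, the optimal ratio for exactness of (1.1) is $\beta r+1/2$. About $n$ dark measurements supply the positivity of the certificate, and the bright ones supply the remaining freedom in its linear equations. The result counts retained, noiseless measurements; all magnitudes in the pool are still observed.

For general symmetric real frames, Theorems 1.1 and 3.1 place the best ratio between $4/3$ and $3/2$. We have not determined its value. The optimal ratio for a prescribed value of $M/n$ also remains open.

## Appendix A. Standardization of the frames

*Proof of Proposition 2.1(i).* Over $P\succ0$, maximize
$$\log\det P-\tfrac12\sum_i(u_i^*Pu_i)^2.$$
This function is strictly concave. It tends to $-\infty$ at the boundary and at infinity, locally uniformly in the spanning family $(u_i)$. The maximizer is therefore unique and continuous in the $u_i$. It satisfies $P^{-1}=\sum(u_i^*Pu_i)u_iu_i^*$, so $B=P^{1/2}$ gives (2.1). ∎

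*Proof of Proposition 2.1(ii).* The case $r=1$ is trivial. Otherwise minimize
$$\Phi_c(P)=\sum_ic_i\log(s_i^*Ps_i)\qquad\text{over }P\succ0,\ \det P=1.$$
If $\lambda$ is the largest eigenvalue of $P$, the smallest is at least $\lambda^{1-r}$. By the rank\* condition and compactness, there is $\mu>0$ such that every unit $u$ has $|u^*s_i|\ge\mu$ for all but at most $r-1$ indices. Hence
$$\Phi_c(P)\ge\big((N-r+1)\epsilon-5(r-1)^2\big)\log\lambda-C_1,$$
with $C_1$ independent of $c$ and $P$. For large $N$, minimizers exist and lie in a compact set independent of $c$.

Any two distinct admissible matrices are joined by a curve $P^{1/2}e^{tH}P^{1/2}$, with $H\ne0$ Hermitian and traceless. Along it, the $i$-th term of $\Phi_c$ is convex in $t$. It is strictly convex unless $P^{1/2}s_i$ is an eigenvector of $H$. Each eigenspace of $H$ is proper and contains at most $r-1$ of these vectors. For $N>r(r-1)$, the minimizer is therefore unique, and hence continuous in $c$.

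With $R=P^{1/2}$, stationarity gives $\sum c_i\theta_i^*H\theta_i=0$ for every traceless Hermitian $H$. This is (2.2). ∎
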